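# How Many Class Combinations Does an Optimistic Estimate Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exhaustive subgroup discovery prunes its search with optimistic estimates. For a convex quality function and $c$ classes, the tight estimate is a maximum over $2^c$ combinations of classes. We determine how much of this work can be saved if the estimate may exceed the tight one by a factor $\rho$. Consider qualities $n\,D(\boldsymbol p)$, where $D$ is a convex divergence from the overall class distribution that is accessed only through its values. For every subgroup containing all classes and every $1\le\rho\le c$, the number of evaluations required is $c\,(1+(\rho-1)^{\rho-1}/\rho^\rho)^c$, up to factors polynomial in $c/\rho$. A factor of two therefore reduces the base from $2$ to $1.25$. One fixed list of class combinations attains the bound for all subgroups and all divergences. We solve the same problem for divergences given by a norm, where a factor of two gives the base $1.14$. Finally, under the randomized Strong Exponential Time Hypothesis, having a circuit for a divergence cannot reduce the base below $3^{1/(3\rho)}$ for any fixed $\rho$.

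## 1 Introduction

Subgroup discovery [Klö96, Wro97] searches a database for large, simply described groups of rows with an unusual class distribution. Exhaustive algorithms keep this search manageable with *optimistic estimates*, which bound the quality of all refinements of a subgroup.

Grosskreutz, Rüping and Wrobel [GRW08] identified the best such bound that uses only class counts. For any convex quality function, this *tight* estimate is found by keeping or dropping each of the $c$ classes in all $2^c$ ways. As this is expensive, they also proposed estimates $oe^d_q$ that treat $d$ classes at a time at cost $O(c\,2^d)$, and they studied the resulting trade-off experimentally.

In this paper, we ask for the best possible trade-off. If an estimate may be too large by a factor $\rho$, how often must the quality function be evaluated? We want an answer that, like the $2^c$ formula, holds for a whole family of quality functions. Our main family consists of the functions $n\,D(\boldsymbol p)$ with a convex divergence $D$, and includes Split and Pearson's $\chi^2$.

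For integer $\rho$, an obvious method divides the classes into $\rho$ blocks and uses about $2^{c/\rho}$ evaluations. This turns out to be exponentially wasteful. The right base is
$$\beta(\rho)=1+\frac{(\rho-1)^{\rho-1}}{\rho^{\rho}}\qquad(0^0=1).$$

The closest earlier results concern the maximization of set functions. For polynomially many evaluations, they give factors of order $c/\log c$ [FKKY21] and, in the case corresponding to norms, $\sqrt{c/\log c}$ [CUV26]. Our bounds determine the leading constants in both cases and extend all the way to $\rho=1$. The number $\beta(\rho)$ itself is known from approximate search in monotone set systems [EKM+22]. Section 5 discusses these connections.

The main contributions are thus (i) upper and lower bounds on the number of evaluations for convex divergences, which match up to factors polynomial in $c/\rho$, (ii) bounds for norms, which match up to factors polynomial in $c/\rho^2$, and (iii) a conditional lower bound for algorithms that can inspect the quality function. The lower bounds concern families of functions and do not exclude shortcuts for an individual formula.

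Section 2 fixes the terminology. Section 3 states and proves the results, Section 4 compares them with the block estimates, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Subgroups and Quality Functions

A database has $N$ rows, each in one of the classes $[c]=\{1,\dots,c\}$. Its class distribution $\boldsymbol{p_0}$ has positive entries. A set of rows has a vector $\boldsymbol x$ of class counts, a size $|\boldsymbol x|=\sum_i x_i$ and a class distribution $\boldsymbol p=\boldsymbol x/|\boldsymbol x|$. We regard a quality function as a function on $\mathbb R^c_{\ge0}$ with $q(\boldsymbol 0)=0$.

**Definition 1.** *A* divergence quality *is a function $q(\boldsymbol x)=|\boldsymbol x|\,D(\boldsymbol p)$, where $D$ is real-valued and convex with $D(\boldsymbol{p_0})=0$. It is a* distance quality *if $D(\boldsymbol p)=\|\boldsymbol p-\boldsymbol{p_0}\|$ for a seminorm.*

Equivalently, a divergence quality is a sublinear (convex and positively homogeneous) function that vanishes at $\boldsymbol{p_0}$. A distance quality is the restriction of a seminorm that vanishes at $\boldsymbol{p_0}$. Table 1 lists examples. The Gini quality is Split divided by $N-|\boldsymbol x|$ and is treated in Lemma 1.

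**Table 1.** Examples of quality functions

| Name | $D(\boldsymbol p)$ | Type |
|---|---|---|
| Piatetsky-Shapiro | $p_1-p_{01}$ | divergence |
| Split | $\sum_i(p_i-p_{0i})^2$ | divergence |
| Pearson's $\chi^2$ | $\sum_i(p_i-p_{0i})^2/p_{0i}$ | divergence |
| Kullback-Leibler | $\sum_i p_i\ln(p_i/p_{0i})$ | divergence |
| Total variation | $\frac12\sum_i\lvert p_i-p_{0i}\rvert$ | distance |
| Earth mover's distance | transport cost for a metric on the classes | distance |

### 2.2 Tight Optimistic Estimates

Let a subgroup have class counts $\boldsymbol m$ and size $n$. Its tight estimate $oe^*_q$ is the maximum of $q(\boldsymbol x)$ over the integer vectors $\boldsymbol 0\le\boldsymbol x\le\boldsymbol m$. The subgroup can be pruned if an upper bound on $oe^*_q$ lies below the currently required quality.

For $T\subseteq[c]$, let $\boldsymbol m_T$ agree with $\boldsymbol m$ on $T$ and be zero elsewhere. For convex $q$ we have $oe^*_q=\max_Tq(\boldsymbol m_T)$ [GRW08, Lemma 2].

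We write $1_T$ for the indicator vector of $T$ and $w(T)$ for $\sum_{i\in T}w_i$. When all $m_i$ are positive, our proofs use the *scaled coordinates* $y_i=x_i/m_i$. Then $\boldsymbol m_T$ becomes $1_T$, and $\boldsymbol{p_0}$ becomes a positive vector that we call $\pi$.

## 3 Approximately Tight Optimistic Estimates

We first define the cost of an estimate and describe our constructions. We then determine this cost for divergences and for distances.

### 3.1 A Definition of Tightness up to a Factor

**Definition 2.** *An estimate is* $\rho$-tight *if it lies between $oe^*_q$ and $\rho\,oe^*_q$. An* evaluation procedure *knows $\boldsymbol m,\boldsymbol{p_0}$ and $N$, evaluates $q$ at adaptively chosen points of $\mathbb R^c_{\ge0}$, and returns a number. We denote by $E_{\rm div}(\rho)$ the least worst-case number of evaluations of a deterministic procedure that is $\rho$-tight for every divergence quality. The number $E_{\rm dist}(\rho)$ is defined likewise for distance qualities.*

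These numbers might depend on $\boldsymbol m$ and $\boldsymbol{p_0}$, but our bounds on them will not. For the upper bounds, classes absent from the subgroup can simply be ignored.

**Definition 3.** *A family $\mathcal F$ of subsets of $[c]$ is a* $\rho$-cover *if every $S\subseteq[c]$ has a representation*
$$1_S=\sum_{T\in\mathcal F}\lambda_T1_T\qquad\text{with}\quad\lambda_T\ge0,\quad\sum_T\lambda_T\le\rho .$$

For example, the singletons and pairs form a $\frac32$-cover of three classes, since the full set is half the sum of the three pairs. We require equality in the representation because quality functions are not monotone.

**Lemma 1.** *Let $\mathcal F$ be a $\rho$-cover and let $V=\max\{0,\max_{T\in\mathcal F}q(\boldsymbol m_T)\}$. If $q$ is a divergence quality, then $\rho V$ is $\rho$-tight.*

*More generally, let $q(\boldsymbol x)=g(\boldsymbol x)/h(|\boldsymbol x|)$, where $g$ is a divergence quality and $h$ is concave and nonnegative on $[0,n]$ and positive on $(0,n]$. Then $RV$ is $R$-tight for $R=\sup_{0<u\le n}\rho\,h(u/\rho)/h(u)$.*

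*Proof.* Clearly $V\le oe_q^*$. Every $\boldsymbol 0\le\boldsymbol x\le\boldsymbol m$ is a convex combination of the vectors $\boldsymbol m_S$. Hence $\boldsymbol x/\rho=\sum_T\mu_T\boldsymbol m_T$ for a probability distribution $\mu$ on $\mathcal F\cup\{\emptyset\}$. By sublinearity and concavity,
$$g(\boldsymbol x)\le\rho\sum_T\mu_T\,g(\boldsymbol m_T)\le\rho V\sum_T\mu_T\,h(|\boldsymbol m_T|)\le\rho V\,h(|\boldsymbol x|/\rho).$$
The first claim is the case $h=1$. □

For Gini we take $h(u)=N-u$ and obtain $R\le2\rho-1$ whenever $n\le N/2$. For the qualities $|\boldsymbol x|^\alpha D(\boldsymbol p)$ with $0<\alpha\le1$ we obtain $R=\rho^\alpha$.

Our constructions use two tools. The first is the *net theorem* [HW87, BEHW89]: for every probability distribution on $\mathbb R^b$ and every $0<\alpha\le1$, some $O(\frac b\alpha\ln\frac2\alpha)$ points of its support meet all closed halfspaces of probability at least $\alpha$. The second is a standard fourth-moment bound, proved in Appendix A.1.

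**Lemma 2.** *Let $w\in\mathbb R^s$ and let $T$ be a uniformly random $r$-subset of $[s]$. Each of the events $w(T)\ge\frac rs\,w([s])$ and $w(T)\le\frac rs\,w([s])$ has probability at least $\max\{1,\min(r,s-r)\}/(40s)$.*

From now on, $\theta=1/\rho$ and $C$ denotes an absolute constant. The elementary inequalities (A1)–(A7) are collected in Appendix A.2.

### 3.2 The Cost for Divergence Qualities

We abbreviate $\beta=\beta(\rho)$ and $a=a(\rho)=\beta-1=\theta(1-\theta)^{\rho-1}$.

**Theorem 1.** *Let $c\ge2$, $1\le\rho\le c$ and $d=c/\rho$. For every $\boldsymbol{p_0}$ and every subgroup containing all classes,*
$$\frac{c\,\beta^c}{8d^3}\ \le\ E_{\rm div}(\rho)\ \le\ C\,d^8\,c\,\beta^c .$$
*The upper bound is attained by a $\rho$-cover, which depends only on $c$ and $\rho$. Moreover, $E_{\rm div}(1)\ge2^c-2$.*

*Proof of the upper bound.* We first show that, for every $b\ge1$ and $\rho\ge1$,
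$$[b]\text{ has a }\rho\text{-cover of size }O(b^5\beta^b).\tag{1}$$
By the separation theorem, it suffices that for every $S$ and every $w\in\mathbb R^b$ with $w(S)>0$, the family contains a set $T$ with $w(T)\ge w(S)/\rho$.

Given $S$ and $w$, put $s=|S|$, $t=\lceil s/\rho\rceil$ and $u=t-1$. Call a $t$-set $T$ *good* if $T\subseteq S$ and $w(T)\ge\frac ts w(S)$. The good sets are cut out of the $t$-sets by a halfspace, as we see by making the entries of $w$ outside $S$ very negative. By Lemma 2, they form a fraction of at least $\binom st/(40s\binom bt)$ of all $t$-sets. Since $s>\rho u$, inequality (A3) gives
$$40s\,\frac{\binom bt}{\binom st}=40s\,\frac{b-u}{s-u}\,\frac{\binom bu}{\binom su}\le80\,b^3\binom bu a^u .$$
The right side depends on $S$ and $w$ only through $t$, and its logarithm is $O(b)$. The net theorem therefore gives $O(b^5\binom bu a^u)$ sets of size $t$ that include a good set for every pair $S,w$ with this value of $t$. Summing over $u$ proves (1).

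If $\rho\le d$, then $c\le d^2$, and (1) with $b=c$ is the claimed bound.

If $\rho>d$, put $k=\lfloor\rho/d\rfloor$ and $\rho'=\rho/k$, so that $d\le\rho'<2d$. Divide the classes into $k$ blocks, each of size $b\le\rho'd+1\le3d^2$. The union of $\rho'$-covers of the blocks is a $\rho$-cover of $[c]$. By (A1) and (A4),
$$b\ln\beta(\rho')\le(\rho'd+1)\,a(\rho')\le(d+1)e^{1/d-1}\le d/e+2\le c\ln\beta+3 .$$
As $k\le c/d^2$, the union has $O(c\,d^8\beta^c)$ members. Lemma 1 completes the proof. □

*Proof of the lower bound.* We show that the evaluation points of any procedure yield a cover by real vectors, and then bound the size of such a cover.

*Step 1.* In scaled coordinates, let
$$q_0(y)=\min\{u\ge0:\ y\in u[0,1]^c+\mathbb R_{\ge0}\pi\}.$$
This function is sublinear, vanishes at $\pi$, and is at most $1$ on $[0,1]^c$. A $\rho$-tight procedure run on $q_0$ therefore returns at most $\rho$. Write its evaluation points as
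$$y_j=q_0(y_j)\,b_j+\nu_j\pi,\qquad b_j\in[0,1]^c,\quad\nu_j\ge0,\quad j=1,\dots,E.$$

Suppose that $\langle w,\pi\rangle\le0$ and $\langle w,b_j\rangle\le1$ for all $j$. Then $\max\{q_0,\langle w,\cdot\rangle\}$ is a divergence quality that agrees with $q_0$ at every $y_j$. The procedure returns the same number for it, so $w(S)\le\rho$ for all $S$. Linear programming duality now gives, for each $S$,
$$1_S=\sum_j\lambda_jb_j+\nu\pi,\qquad\lambda_j,\nu\ge0,\quad\sum_j\lambda_j\le\rho.\tag{2}$$

Let $S\ne[c]$. Then $\nu=0$ because $\pi$ is positive, and (2) uses only vectors $b_j$ whose support $T_j$ lies in $S$. Taking singletons for $S$ shows that $E\ge c$. If $\rho=1$, every nonempty proper $S$ has $1_S$ among the $b_j$, since $1_S$ is an extreme point of the cube. Hence $E\ge2^c-2$ in that case.

*Step 2.* Consider the binomial distribution with $c$ trials and success probability $\tau=a/\beta$. By (A2), its mean is at most $d/2$, so at least half of its mass lies on $\{0,\dots,\lfloor d\rfloor\}$. Its mode $t=\lfloor(c+1)\tau\rfloor$ thus satisfies
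$$\binom ct a^t\ge\frac{\beta^c}{4d},\qquad\rho t\le\frac{c+1}2,\qquad t\le d.\tag{3}$$
If $t=0$, then $\beta^c\le4d$, and the claim follows from $E\ge c$.

Otherwise put $s=\lfloor\rho t\rfloor<c$ and take a set $S$ of size $s$. Let $U$ consist of the classes in $S$ that lie in no $T_j\subseteq S$ with $|T_j|\ge t$. Summing (2) over the coordinates in $U$ gives $|U|\le\rho(t-1)$. Therefore
$$\sum_{j:\ T_j\subseteq S,\ |T_j|\ge t}|T_j|\ \ge\ \lfloor\rho t\rfloor-\lfloor\rho(t-1)\rfloor\ \ge\ \lfloor\rho\rfloor\ \ge\ \rho/2 .$$

We average this inequality over all $s$-sets $S$. A support of size $i\ge t$ contributes $i\binom si/\binom ci$. For $1\le i\le s$, passing from $i$ to $i+1$ multiplies this quantity by
$$\frac{(i+1)(s-i)}{i\,(c-i)}\le\frac{c+1-2i}{c-i}\le1 .$$
So every support contributes at most $t\binom st/\binom ct$. By (A3) we have $\binom st\le a^{-t}$, and (3) gives
$$E\ \ge\ \frac{\rho}{2t}\binom ct a^t\ \ge\ \frac{\rho\,\beta^c}{8d^2}=\frac{c\,\beta^c}{8d^3}.\qquad\square$$

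This proof examines a single run on $q_0$. It therefore also applies to any $\rho$-tight run on $q_0$ of a randomized procedure that never underestimates.

### 3.3 The Cost for Distance Qualities

A norm treats deviations in opposite directions alike, and this lowers the cost. Let
$$I(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x),\qquad\gamma=\gamma(\rho)=e^{I(1/\rho)}.$$

**Theorem 2.** *Let $c\ge6$, $1\le\rho\le\sqrt c$ and $d=c/\rho^2$. For every $\boldsymbol{p_0}$ and every subgroup containing all classes,*
$$\frac{c\,\gamma^c}{C\,d^{12}}\ \le\ E_{\rm dist}(\rho)\ \le\ C\,d^7\,c\,\gamma^c .$$
*The upper bound is attained by $\rho\max_{T\in\mathcal F}q(\boldsymbol m_T)$ for a family $\mathcal F$ that depends only on $c$ and $\rho$.*

Both halves of the proof distinguish *small factors*, where $\rho^2\le36d$ and hence $c\le36d^2$, from *large factors*, where $\rho^2>36d$. For large factors we have $\rho>6$, and (A5) gives $e^{d/2}\le\gamma^c\le2e^{d/2}$.

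*Proof of the upper bound.* Let $\chi_T\in\{\pm1\}^c$ be positive exactly on $T$. It suffices to find a family with
$$\max_{T\in\mathcal F}\langle w,\chi_T\rangle\ge\theta\|w\|_1\quad\text{for all }w\in\mathbb R^c.\tag{4}$$
Indeed, suppose $1_S$ attains $oe^*_q$. As $q$ is a seminorm, there is a $w$ with $|\langle w,\cdot\rangle|\le q$ and $|w(S)|=oe^*_q$. Write $w(T)=\mu+\frac12\langle w,\chi_T\rangle$, where $\mu=w([c])/2$, and choose the sign of $w$ so that $\mu\ge0$. Then $oe^*_q\le\mu+\frac12\|w\|_1$, while (4) provides a $T\in\mathcal F$ with $q(1_T)\ge\mu+\frac\theta2\|w\|_1\ge\theta\,oe^*_q$.

To obtain (4) from the net theorem, we bound the probability $\alpha$ that a uniformly random sign vector $\chi$ satisfies $\langle w,\chi\rangle\ge\theta\|w\|_1$. Fix a sign vector of $w$, treating zeros as positive, and put $x_r=1-2r/c$. By (A7), the probability that $\chi$ differs from it in exactly $r$ places is at least $e^{-cI(x_r)}/\sqrt{2c}$. Conditionally on this event, Lemma 2 applied to the numbers $|w_i|$ bounds the probability of $\langle w,\chi\rangle\ge x_r\|w\|_1$ from below.

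For small factors, take the largest $r$ with $x_r\ge\theta$. Then $x_r\le\theta+2/c$, so (A6) gives $\alpha=\Omega(c^{-5/2}\gamma^{-c})$. The net has size $O(c^{9/2}\gamma^c)=O(d^7c\,\gamma^c)$.

For large factors, take all $r$ with $\theta\le x_r\le\theta(1+2/d)$. There are at least $\rho/2$ such integers, and they lie between $c/4$ and $c/2$. Each has $cI(x_r)\le d/2+5$ by (A5). Thus $\alpha=\Omega(\rho\,e^{-d/2}/\sqrt c)=\Omega(d^{-1/2}e^{-d/2})$, and the net has size $O(d^{3/2}c\,\gamma^c)$. □

*Proof of the lower bound.* Run the procedure on the seminorm
$$q_0(y)=\min\{u+u':\ u,u'\ge0,\ \ y\in u[0,1]^c-u'[0,1]^c+\mathbb R\pi\}.$$
It returns at most $\rho$. An optimal representation of each of its $E$ evaluation points involves two vectors of $[0,1]^c$. Call these vectors $b_1,\dots,b_{2E}$.

If $w\perp\pi$ and $|\langle w,b_j\rangle|\le1$ for all $j$, then the distance quality $\max\{q_0,|\langle w,\cdot\rangle|\}$ produces the same run. Hence $w(S)\le\rho$ for all $S$. By scaling, $\max_Sw(S)\le\rho\max_j|\langle w,b_j\rangle|$ for every $w\perp\pi$.

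Let $W$ be the orthogonal complement of $\pi$ and $1_{[c]}$, and put $z_j=2b_j-1_{[c]}\in[-1,1]^c$. For $w\in W$, the last inequality reads
$$\max_j|\langle w,z_j\rangle|\ge\theta\|w\|_1 .\tag{5}$$
Below, $\sigma$ is a uniformly random sign vector.

*Small factors.* The Hobby-Rice theorem [HR65] states that any two integrable functions on an interval are orthogonal to a common $\pm1$-valued function $h$ with at most two sign changes. We apply it to the step functions with values $\sigma_i$ and $\sigma_i\pi_i$ on $(i-1,i)$. Then $w_i=\sigma_i\int_{i-1}^ih$ defines a vector in $W\cap[-1,1]^c$. In all but two coordinates, $w_i=\sigma_i\eta_i$, where $\eta$ is a sign vector with at most two sign changes.

There are at most $c^2$ such vectors $\eta$, and they are closed under negation. By (5), for every $\sigma$ there are $j$ and $\eta$ with
$$\sum_i\sigma_i\eta_i(z_j)_i\ge\theta(c-2)-4\ge\theta c-6 .$$
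For fixed $j$ and $\eta$, this event has probability at most $c^3\gamma^{-c}$ by (A6) and (A7). The union bound gives $E\ge\gamma^c/(2c^5)$, which suffices since $c\le36d^2$.

*Large factors.* Here we use Maurey's sampling argument [Pis81]. Let $P$ be the orthogonal projection onto $W$. By (5) and separation in $W$, the vector $\theta P\sigma$ is a convex combination of the vectors $\pm Pz_j$. These vectors therefore span $W$, so $2E\ge c-2$. This settles the case $d<8$, and we now assume $d\ge8$.

The expectation of $\|\sigma-P\sigma\|_2^2$ is at most $2$. Hence $\|P\sigma\|_2^2\ge c-4$ for at least half of all $\sigma$. Fix such a $\sigma$ and put $k=\lfloor\rho^2/d\rfloor$. Let $Y$ be the sum of $k$ independent draws from the convex combination. Then
$$\mathbb E\langle\sigma,Y\rangle\ge k\theta(c-4),\qquad\mathbb E\|Y\|_2^2\le kc+k^2\theta^2c .$$
Since $k\theta^2d\le1$, some outcome $Y$ satisfies
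$$\theta\langle\sigma,Y\rangle-\tfrac12\theta^2\|Y\|_2^2\ \ge\ k\left(\tfrac d2-4\theta^2-\tfrac12\right)\ \ge\ k\left(\tfrac d2-1\right).\tag{6}$$

Conversely, fix $Y$ and let $\sigma$ be random. The exponential of the left side of (6) has expectation at most $1$, because $\cosh u\le e^{u^2/2}$. So (6) holds with probability at most $e^{-k(d/2-1)}$.

The number of possible sums $Y$ is at most $\binom{4E+k}k\le(e(4E+k)/k)^k$, and it must be at least $\frac12e^{k(d/2-1)}$. It follows that $4E+k\ge\frac k2e^{d/2-2}$. As $d\ge8$, this yields $E\ge\frac k{16}e^{d/2-2}$. Finally, $k\ge c/(2d^2)$. □

**Corollary 1.** *Fix $K>1$ and let $c\to\infty$. For subgroups containing all classes, the least factor achievable with $c^K$ evaluations is*
$$(1+o(1))\,\frac{c}{e\,(K-1)\ln c}\ \text{ for divergences,}\qquad(1+o(1))\sqrt{\frac{c}{2(K-1)\ln c}}\ \text{ for distances.}$$

*Proof.* For $d=\Theta(\ln c)$, the two theorems together with (A4) and (A5) give costs $c^{1+o(1)}e^{d/e}$ and $c^{1+o(1)}e^{d/2}$. Both costs are nonincreasing in $\rho$, so it remains to solve for $d$. □

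### 3.4 Quality Functions Given as Programs

An algorithm might hope to gain by inspecting the code of the quality function. Suppose that it receives $\boldsymbol m,\boldsymbol{p_0},N$ and a Boolean circuit. The circuit is promised to evaluate a divergence quality on all count vectors of subsets of the database.

For fixed rational $\rho$, deterministic time $\beta^{c+o(c)}$ times a polynomial in the input size suffices. To see this, divide the classes into blocks of size $b=\lfloor\log_2\log_2c\rfloor$, the last one possibly smaller. Find a smallest $\rho$-cover of each block by exhaustive search, and add the empty set to it. The unions of one member per block form a $\rho$-cover, since we can sample independently in each block with mean $1_S/\rho$. By (1), there are $\beta^{c+o(c)}$ such unions.

For the lower bound we assume the *randomized Strong Exponential Time Hypothesis* (cf. [IP01]). It states that for every $\varepsilon>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $v$ variables in time $O(2^{(1-\varepsilon)v})$.

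**Theorem 3.** *Assume this hypothesis, and fix rational $\rho\ge1$ and $0<\varepsilon<1$. No algorithm computes a $\rho$-tight estimate for all divergence qualities given by circuits in time $3^{(1-\varepsilon)c/(3\rho)}$ times a polynomial in the input size.*

*Proof.* We hide the satisfying assignments of a formula in a random linear code, which can be list decoded from erasures (cf. [Gur03]). Given a $k$-CNF formula on $v$ variables, put
$$\kappa=\lceil v/\log_23\rceil,\qquad t=\lceil(1+\varepsilon)\kappa\rceil,\qquad L=\lfloor\rho t\rfloor+1,\qquad r=\lceil8\rho/\varepsilon\rceil .$$
Each $z\in\mathbb F_3^\kappa$, read as a ternary number modulo $2^v$, represents an assignment, and every assignment is represented.

Choose a uniformly random $L\times\kappa$ matrix $G$ over $\mathbb F_3$. The probability that some $t$ of its rows annihilate $r$ linearly independent vectors is at most $2^L3^{\kappa r}3^{-tr}<1/100$, since $L\le3\rho\kappa$. Assume that this does not happen.

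The database has one row in each class $(j,\xi)\in[L]\times\mathbb F_3$ and one row in an extra class $0$. The subgroup contains all rows except the last. For $z\in\mathbb F_3^\kappa$, let $S_z=\{(j,(Gz)_j):j\in[L]\}$, and let $w_z\in\mathbb R^{3L}$ equal $1$ on $S_z$ and $-L$ elsewhere. Define
$$f(\boldsymbol x)=\max\Big\{t\|\boldsymbol x\|_\infty,\ \max_{z\text{ satisfying}}\langle w_z,\boldsymbol x\rangle\Big\},\qquad q(x_0,\boldsymbol x)=\max\{0,\ f(\boldsymbol x)-tx_0\}.$$
The function $q$ is sublinear and vanishes at the uniform distribution, so it is a divergence quality.

For nonempty $T$, the value $f(1_T)$ is $|T|$ if $|T|>t$ and $T\subseteq S_z$ for a satisfying $z$. Otherwise it is $t$. When $|T|>t$, the condition $T\subseteq S_z$ is a linear system with at most $3^r$ solutions $z$. Since $r$ is constant, we can construct in polynomial time a circuit that lists these solutions by Gaussian elimination, tests them, and evaluates $q$.

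If the formula is satisfiable, then $oe^*_q=L>\rho t$. Otherwise $oe^*_q=t$. A $\rho$-tight estimate thus decides satisfiability. As $c=3\rho(1+\varepsilon)\kappa+O(1)$, running the supposed algorithm up to its time bound decides $k$-SAT for every $k$ in time $2^{(1-\varepsilon^2)v}\,\mathrm{poly}(v)$ with bounded error. This contradicts the hypothesis. □

Irrational factors are covered by rounding $\rho$ up slightly. As $\rho$ grows, the exponents of the upper and lower bound become $c/(e\rho)$ and $c\ln3/(3\rho)$. They differ by less than half a percent.

## 4 Analytical Evaluation

**The Factor of the Block Estimates.** The estimate $oe^d_q$ of [GRW08] divides the classes into blocks of size $d$. It maximizes the summands of $q$ that belong to each block and adds the results.

Take Pearson's $\chi^2$, a uniform $\boldsymbol{p_0}$, and a subgroup with $\mu$ rows in every class. Keeping $j\ge1$ classes gives quality $\mu(c-j)$, so $oe^*_q=\mu(c-1)$. Each block contributes at least $\mu(c-1)^2/c$ to $oe^d_q$, namely the summand of a class that is kept alone. Hence $oe^d_q/oe^*_q\ge(c-1)/d$, however the classes are grouped. The same holds for Split, which here equals $\chi^2/c$.

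Thus $oe^d_q$ evaluates on the order of $c\,2^d$ summands and guarantees at best a factor of about $c/d$. For $d\le\sqrt c$, Theorem 1 guarantees the factor $c/d$ for every divergence with $O(c\,d^8\,1.445^d)$ evaluations of $q$. The base $e^{1/e}<1.445$ cannot be improved by any evaluation procedure.

**Bases.** Table 2 shows the base of the exponential dependence on $c$. The hidden constants and polynomial factors in our constructions are large. We have run no experiments and do not claim a speedup for the small values of $d$ used in [GRW08].

**Table 2.** Bases for a $\rho$-tight estimate

| $\rho$ | 1 | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\rho$ disjoint blocks | 2 | – | 1.414 | 1.260 | 1.189 |
| Divergences, $\beta(\rho)$ | 2 | 1.385 | 1.250 | 1.148 | 1.105 |
| Divergences as circuits, conditional lower bound | 1.442 | 1.277 | 1.201 | 1.130 | 1.096 |
| Distances, $\gamma(\rho)$ | 2 | 1.275 | 1.140 | 1.058 | 1.032 |

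**Recovering the Tight Decision.** Our estimates also provide the lower bound $V\le oe^*_q$. Given a required quality $minQ>0$, one can decrease $\rho$ step by step until either $\rho V<minQ$ or $V\ge minQ$. This prunes exactly the subgroups that the tight estimate prunes. It stops at the latest when $\rho=1$ or when $\rho$ falls below the factor by which $oe^*_q$ and $minQ$ differ.

## 5 Summary and Discussion

We have determined, up to the stated polynomial factors, how many evaluations an optimistic estimate needs to come within a factor $\rho$ of the tight one. For both divergences and distances, a fixed list of class combinations is essentially optimal. The two bases have a common interpretation. The number $\log\beta$ is the capacity of the Z-channel that keeps a one with probability $1/\rho$, and $\log\gamma$ is the capacity of the binary symmetric channel with bias $1/\rho$. Informally, the list must contain a noisy copy of the best combination. Divergences tolerate only the dropping of classes, whereas distances also tolerate adding them.

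Convexity bounds for pattern search were used by Morishita and Sese [MS00]. Fast methods exist for several individual objectives, including a linear-time prune test for the multi-class $\chi^2$ statistic [NK05] and the tight estimators of [BGGV17, KBV17]. They exploit the formula at hand and are consistent with our lower bounds.

On class combinations, a divergence quality is a non-monotone XOS function, that is, a maximum of additive set functions. Filmus et al. [FKKY21] proved that the best randomized ratio for maximizing such functions with polynomially many queries is $\Theta(c/\log c)$. Sampling subsets of an optimum and hiding a random optimum, both of which underlie Theorem 1, appear in their work. Esmer et al. [EKM+22] found $\beta(\rho)$ as the optimal base for approximate minimization in a monotone set system with a membership oracle. There, one suitable superset of the optimum is enough, while we need an exact fractional representation of every set. The integral version of Definition 3 is the generator problem of [FLS08], for which blocks are optimal when $c$ is a large multiple of $\rho$ [ES11]. Theorem 1 shows that fractional weights save an exponential factor.

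Chekuri, Ueltzen and Vondrák [CUV26] study fixed families for maximizing set functions. Their Theorem 3.7 gives $c^K$ sets with factor $O(\sqrt{c/((K-1)\log c)})$ for maxima of absolute values of affine functions. Our upper bound for distances applies to these functions too, since $\mu$ may be arbitrary in the argument following (4). Corollary 1 therefore gives the optimal constant for their problem. The same order is known for oracle approximation of radii [BGK+01], and nets were used to approximate convex bodies by polytopes in [Nas19].

Two questions remain open. The first is whether the conditional lower bound of Theorem 3 can be raised to $\beta(\rho)$. The second is how small covers can be for the class counts met in practice. As a cover depends only on $c$ and $\rho$, it could be optimized once and reused for every database.

## A Proofs of the Auxiliary Estimates

### A.1 Lemma 2

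The cases $r\in\{0,s\}$ and constant $w$ are trivial. By taking complements and changing signs, it suffices to treat the first event for $1\le r\le s/2$. Shift $w$ so that $w([s])=0$. Put $X=w(T)$ and $\mu_j=\frac1s\sum_iw_i^j$, and note that $\mu_4\le s\mu_2^2$. We have
$$\mathbb EX^2=r\mu_2\,\frac{s-r}{s-1}\ge\frac{r\mu_2}2 .$$
The expectation of a continuous convex function of the sum can only grow if we sample with replacement [Hoe63, Theorem 4]. Hence $\mathbb EX^4\le r\mu_4+3r^2\mu_2^2\le\frac52rs\mu_2^2$.

Hölder's inequality gives $(\mathbb E|X|)^2\ge(\mathbb EX^2)^3/\mathbb EX^4$. As $\mathbb EX=0$, the Cauchy-Schwarz inequality gives $(\mathbb E|X|)^2\le4\,\mathbb EX^2\,\Pr(X>0)$. Together,
$$\Pr(X>0)\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac r{40s}.\qquad\square$$

### A.2 Elementary Inequalities

Let $H$ be the binary entropy in nats. We use the standard bounds $e^{sH(u/s)}/\sqrt{2s}\le\binom su\le e^{sH(u/s)}$ [MS77, Ch. 10].

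**(A1)** The function $a(\rho)$ is decreasing, and $\theta/e\le a\le\theta e^{\theta-1}$. Indeed, the derivative of $\ln a$ is $\ln(1-1/\rho)$, and both bounds follow from $1+x\le e^x$.

**(A2)** We have $a/\beta\le\theta/2$. This is equivalent to $a(2-\theta)\le\theta$, which follows from (A1) and $2-\theta\le e^{1-\theta}$.

**(A3)** Let $0\le u\le s$ and $s\ge1$. If $s\le\rho u$, then $\binom su\le a^{-u}$. If $s\ge\rho u$, then $\binom su\ge a^{-u}/\sqrt{2s}$. For $u>0$, both follow from $e^{sH(u/s)}=a(s/u)^{-u}$ and (A1). The case $u=0$ is trivial.

**(A4)** If $d=c/\rho\le\rho$, then $|c\ln\beta-d/e|\le1$. This follows from (A1), from $x-x^2/2\le\ln(1+x)\le x$, and from $e^\theta\le1+2\theta$.

**(A5)** On $[0,1]$ we have $x^2/2\le I(x)\le x^2/2+x^4/4$. Indeed, $I(x)=\sum_{j\ge1}x^{2j}/(2j(2j-1))$ and $I(1)=\ln2<3/4$.

**(A6)** If $0\le x\le x'\le1$ and $x'-x\le2j/c\le1$, then $e^{cI(x')}\le(ec/j)^je^{cI(x)}$. Since $I$ is convex and increasing, $I(x')-I(x)\le I(1)-I(1-2j/c)=H(j/c)\le\frac jc\ln\frac{ec}j$.

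**(A7)** As $I(1-2r/c)=\ln2-H(r/c)$, we have $2^{-c}\binom cr\ge e^{-cI(1-2r/c)}/\sqrt{2c}$. Moreover, for $z\in[-1,1]^c$, $0\le x\le1$ and a uniformly random sign vector $\sigma$, Chernoff's method gives
$$\Pr(\langle\sigma,z\rangle\ge xc)\le\inf_{\lambda\ge0}\big(e^{-\lambda x}\cosh\lambda\big)^c=e^{-cI(x)} .$$
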